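\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{example}[theorem]{Example}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{question}[theorem]{Question}
\newproof{proof}{Proof}

\newcommand{\UP}{\blacktriangle}
\newcommand{\DOWN}{\blacktriangledown}
\newcommand{\RS}{\mathcal{RS}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rest}{{\restriction}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\pa}{par}

\begin{document}
\begin{frontmatter}

\title{Rough sets as core--support pairs and the axiom of choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much choice is needed to characterize rough sets as core--support pairs of three-valued functions. Over ZF, the characterization for equivalences is equivalent to the Kinna--Wagner selection principle KW. The characterization for quasiorders is equivalent to KW together with the principle CS that every partially ordered set without maximal elements has two disjoint cofinal subsets. Assuming that ZF is consistent, we prove that neither of KW and CS implies the other, and that their conjunction holds in the basic Cohen model. In particular, CS does not imply the axiom of choice in ZF.
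\end{abstract}

\end{frontmatter}

\section{Introduction}

In the rough set theory of Z.~Pawlak \cite{Pawl82}, a subset $X$ of a universe $U$ is observed through an equivalence. More generally, one may use a quasiorder $\leq$. Writing $[x)=\{y\mid x\leq y\}$, the lower and upper approximations of $X$ are
\[
X^\DOWN=\{x\in U\mid [x)\subseteq X\}\quad\mbox{and}\quad X^\UP=\{x\in U\mid [x)\cap X\neq\emptyset\}.
\]
The pair $(X^\DOWN,X^\UP)$ is the rough set of $X$, and $\RS$ denotes the set of all these pairs, ordered componentwise. A rough set can be read as a three-valued function with core $X^\DOWN$ and support $X^\UP$.

J.~J\"arvinen and S.~Radeleczki \cite{JR21} found three conditions (C1)--(C3) which single out, among the complete polarity sublattices of three-valued functions, those that are the rough set system of a quasiorder. One more closure condition gives the systems of equivalences. We call these two characterizations (RQ) and (RE). They contain the fact that $\RS$ is a complete lattice, proved in \cite{PP88} for equivalences and in \cite{JRV09} for quasiorders. The representation theory of Nelson algebras by rough sets is built on this fact; see the survey \cite{JRR24}.

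The conditions speak only about three-valued functions, but the conclusion asserts that a crisp set $X$ stands behind each function. The known proofs do not construct this set. For equivalences they choose points from the classes, and for quasiorders they rest on a theorem of A.~H.~Stone \cite{Stone68} on cofinal subsets, which is proved with the axiom of choice (AC). One may therefore ask whether the identification of rough sets with three-valued functions can be made without choice, and if not, whether it is AC in disguise.

In this work we show that neither is the case, and we find the exact strength of both characterizations. Two principles are involved.
\begin{description}
\item[KW] For every family of sets with at least two elements each, there is a function that assigns to every member a nonempty proper subset of it.
\item[CS] Every partially ordered set without maximal elements has two disjoint cofinal subsets.
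\end{description}
In Zermelo--Fraenkel set theory without choice (ZF), conditions (C1)--(C3) describe the Dedekind--MacNeille completion of $\RS$. From this we obtain
\[
\mbox{(RE)}\iff\mbox{KW}\qquad\mbox{and}\qquad \mbox{(RQ)}\iff\mbox{KW}+\mbox{CS}.
\]
Our main result, Theorem~\ref{thm:main}, settles the relations between these principles. If ZF is consistent, then in ZF neither of KW and CS implies the other, and together they do not imply even the countable axiom of choice. Thus (RQ) lies strictly between (RE) and AC.

The principle KW was introduced by W.~Kinna and K.~Wagner \cite{KW55}, and J.~D.~Halpern and A.~L\'evy \cite{HL71} showed that it holds in the basic Cohen model. The principle CS was studied by P.~Howard, D.~I.~Saveliev and E.~Tachtsis \cite{HST16}. They proved that it needs some choice, and that it is weaker than AC in set theory with atoms. Such a result does not decide the question for ZF, since several statements are weaker than AC with atoms and equivalent to it without them \cite[Chapter~9]{Jech73}. As far as we know, it has been open whether CS implies AC in ZF, and whether KW implies CS.

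Section~\ref{sec:zf} develops rough sets in ZF and proves the two equivalences above. Section~\ref{sec:split} gives a choice-free criterion for the existence of disjoint cofinal subsets. In Section~\ref{sec:models} we construct three symmetric models and prove that their sets have least supports. In Section~\ref{sec:main} we show that CS holds in the first two models, while the third, built from partially ordered families of Mathias reals, satisfies KW but not CS. We close with a few remarks.

\section{Three-valued functions and approximations without choice}\label{sec:zf}

In this section and the next we work in ZF. Let $\mathbf 3$ be the chain $0<u<1$. The \emph{core} and the \emph{support} of $f\in\mathbf 3^U$ are $C(f)=\{x\mid f(x)=1\}$ and $S(f)=\{x\mid f(x)\geq u\}$. The map $f\mapsto(C(f),S(f))$ identifies $\mathbf 3^U$ with the set of pairs $(A,B)$ such that $A\subseteq B\subseteq U$. Pointwise joins and meets become componentwise unions and intersections. The image of $\mathcal F\subseteq\mathbf 3^U$ is denoted by $\mathcal{A(F)}$. We also use the operations
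\[
{\sim}(A,B)=(B^c,A^c)\quad\mbox{and}\quad\triangledown(A,B)=(B,B).
\]

A family $\mathcal F$ is a \emph{complete polarity sublattice} if it is closed under arbitrary joins, arbitrary meets and $\sim$. Its cores are then closed under all unions and intersections. Hence they are exactly the up-sets of the quasiorder $\leq_{\mathcal F}$, where $x\leq_{\mathcal F}y$ means that every core containing $x$ contains $y$. The supports are the complements of the cores, that is, the down-sets. Put $f_x=\bigwedge\{f\in\mathcal F\mid f(x)\geq u\}$. The conditions of \cite{JR21} require the following for all $x\in U$ and $f,g\in\mathcal F$.
\begin{enumerate}[({C}1)]
\item If $[x)=\{x\}$ with respect to $\leq_{\mathcal F}$, then $f(x)\neq u$.
\item $C(f_x)\subseteq\{x\}$.
\item If $C(f)\subseteq S(g)$, then $S(\bigwedge\{h\in\mathcal F\mid C(h)=C(f)\})\subseteq S(g)$.
\end{enumerate}
The two characterizations state that for every set $U$ and every $\mathcal F\subseteq\mathbf 3^U$:
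\begin{description}
\item[(RQ)] $\mathcal{A(F)}$ is the rough set system of a quasiorder on $U$ if and only if $\mathcal F$ is a complete polarity sublattice satisfying (C1)--(C3).
\item[(RE)] $\mathcal{A(F)}$ is the rough set system of an equivalence on $U$ if and only if $\mathcal F$ is a complete polarity sublattice that satisfies (C1)--(C3) and is closed under $\triangledown$.
\end{description}

For a quasiorder $\leq$ on $U$, let $\mathcal S=\{x\mid [x)=\{x\}\}$ and
\[
\RS^+=\{(A,B)\mid \mbox{$A$ is an up-set, $B$ is a down-set, $A\subseteq B$ and $(B\setminus A)\cap\mathcal S=\emptyset$}\}.
\]
Clearly $\RS\subseteq\RS^+$. With AC, equality holds by \cite[Proposition~4.2]{JPR13}. Every up-set $A$ has the rough set $(A,A^\UP)$. So in both $\RS$ and $\RS^+$ the first components are precisely the up-sets, and either system determines $\leq$. The next proposition is the part of the argument of \cite{JR21} that needs no choice.

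\begin{proposition}\label{prop:conditions}
A family $\mathcal F\subseteq\mathbf 3^U$ is a complete polarity sublattice satisfying {\rm (C1)--(C3)} if and only if $\mathcal{A(F)}=\RS^+$ for some quasiorder on $U$. In this case $\mathcal F$ is closed under $\triangledown$ if and only if the quasiorder is an equivalence.
\end{proposition}

\begin{proof}
Let $\mathcal{A(F)}=\RS^+$. By the definition of $\RS^+$, the family $\mathcal F$ is a complete polarity sublattice, $\leq_{\mathcal F}$ equals $\leq$, and (C1) holds. The rough set of $\{x\}$ lies above $f_x$, which gives (C2). If $A=C(f)\subseteq S(g)$, then $(A,A^\UP)$ has core $A$, and $A^\UP\subseteq S(g)$. This gives (C3).

Conversely, let $\mathcal F$ satisfy the conditions, and form $\RS^+$ from $\leq_{\mathcal F}$. By (C1), $\mathcal{A(F)}\subseteq\RS^+$. Let $(A,B)\in\RS^+$, and take $f,g\in\mathcal F$ with $C(f)=A$ and $S(g)=B$. By (C3), the least $h\in\mathcal F$ with core $A$ satisfies $S(h)\subseteq B$. For $x\in B\setminus A$ we have $x\in S(f_x)\subseteq B$. Moreover, $C(f_x)$ is an up-set included in $\{x\}$, so it is empty because $x\notin\mathcal S$. Hence $h\vee\bigvee\{f_x\mid x\in B\setminus A\}$ has core $A$ and support $B$.

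Finally, $\RS^+$ is closed under $\triangledown$ exactly when every down-set is an up-set, that is, when $\leq$ is symmetric. \qed
\end{proof}

Let $W\subseteq U$. A subset $Y$ of $W$ is \emph{cofinal} in $W$ if $W\subseteq Y^\UP$. We say that $Y$ \emph{splits} $W$ if both $Y$ and $W\setminus Y$ are cofinal in $W$, and we then call $W$ \emph{splittable}. In this case $Y\cap W'$ splits every up-set $W'\subseteq W$.

\begin{lemma}\label{lem:pair}
Let $A\subseteq B$, where $A$ is an up-set and $B$ is a down-set. Then $(A,B)\in\RS$ if and only if the up-set $W=(B\setminus A)^\DOWN$ is splittable.
\end{lemma}

\begin{proof}
If $(A,B)=(X^\DOWN,X^\UP)$, then $X\cap W$ splits $W$. Conversely, let $Y$ split $W$. Note that $W$ is the complement of $A^\UP\cup B^{c\UP}$. Put
\[
X=A\cup(B\cap B^{c\UP})\cup Y.
\]
From $A\subseteq X\subseteq B$ we get $A\subseteq X^\DOWN$ and $X^\UP\subseteq B$. An element of $B$ lies in $A^\UP$, in $B\cap B^{c\UP}$ or in $W$, and hence in $X^\UP$. Let $x\notin A$. If $x\in B^{c\UP}$, then $[x)$ meets $B^c\subseteq X^c$. If $x\in W$, then $[x)$ meets $W\setminus Y\subseteq X^c$. In the remaining case $x\notin X$. Thus $x\notin X^\DOWN$. \qed
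\end{proof}

The set $\RS^+$ is a Nelson algebra with the implication $(A_1,B_1)\to(A_2,B_2)=((A_1^c\cup A_2)^\DOWN,A_1^c\cup B_2)$; see \cite{JPR13}. We show next that its finitary operations can be carried out on crisp sets without choice. For equivalences, explicit formulas of this kind appear in \cite{BC96}. The description of the completion agrees with the one given by D.~Umadevi \cite{Uma15} for arbitrary relations.

\begin{proposition}\label{prop:local}
Let $\leq$ be a quasiorder on $U$. Then $\RS$ is closed under $\vee$, $\wedge$, $\sim$ and $\to$, and $\RS^+$ is its Dedekind--MacNeille completion. The following are equivalent:
\begin{enumerate}[\rm (a)]
\item $\RS$ is a complete lattice;
\item $\RS=\RS^+$;
\item the up-set $W_0=U\setminus\mathcal S^\UP$ is splittable.
\end{enumerate}
\end{proposition}

\begin{proof}
The operation $\sim$ corresponds to complementation of crisp sets. For $i=1,2$, let $(A_i,B_i)$ be the rough set of $X_i$, and let $\partial_i$ be the down-set $B_i\setminus A_i$. Let $(A,B)$ be the result of applying $\vee$, $\wedge$ or $\to$ to these pairs, and put $W=(B\setminus A)^\DOWN$. We claim that $W\subseteq\partial_1\cup\partial_2$. For $\vee$ and $\wedge$ this is clear. For $\to$, every $x\in W$ lies below some $y\in A_1\setminus A_2$. Since $y\in W\subseteq A_1^c\cup B_2$, we get $y\in\partial_2$, and so $x\in\partial_2$.

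The up-sets $W_1=W\cap\partial_1^\DOWN$ and $W_2=W\setminus\partial_1$ are disjoint, their union is cofinal in $W$, and $W_i\subseteq\partial_i$. Therefore $(X_1\cap W_1)\cup(X_2\cap W_2)$ splits $W$, and $(A,B)\in\RS$ by Lemma~\ref{lem:pair}.

Every $(A,B)\in\RS^+$ is the join of the rough sets $(A,A^\UP)$ and $(\emptyset,\{x\}^\UP)$ for $x\in B\setminus A$. So $\RS$ is join-dense in $\RS^+$, and by polarity it is meet-dense. Hence $\RS^+$ is its completion, and (a) and (b) are equivalent.

The pair $(\mathcal S,U)$ belongs to $\RS^+$, and $(U\setminus\mathcal S)^\DOWN=W_0$. For every $(A,B)\in\RS^+$, the up-set $(B\setminus A)^\DOWN$ is included in $W_0$. By Lemma~\ref{lem:pair}, (b) and (c) are equivalent. \qed
\end{proof}

\begin{theorem}\label{thm:equivalents}
The following hold in ZF.
\begin{enumerate}[\rm (a)]
\item {\rm KW}, {\rm (RE)}, and the completeness of $\RS$ for all equivalences are equivalent.
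\item {\rm CS} is equivalent to the completeness of $\RS$ for all partial orders.
\item {\rm KW\,+\,CS}, {\rm (RQ)}, and the completeness of $\RS$ for all quasiorders are equivalent.
\end{enumerate}
\end{theorem}

\begin{proof}
Both $\RS$ and $\RS^+$ determine the quasiorder. So by Proposition~\ref{prop:conditions}, (RQ) says that $\RS=\RS^+$ for all quasiorders, and (RE) says the same for all equivalences. It remains to examine condition (c) of Proposition~\ref{prop:local}.

(a) For an equivalence, $W_0$ is the union of the classes with at least two elements. To split it is to select a nonempty proper subset of each such class. Since any family of sets can be made disjoint, this is KW.

(b) For a partial order, $W_0$ has no maximal elements, and $W_0=U$ if $U$ has none.

(c) Completeness for all quasiorders implies KW and CS by (a) and (b). Conversely, let $T$ be the set of those $x\in W_0$ for which $x\leq y$ always implies $y\leq x$. It is an up-set on which $\leq$ is an equivalence without one-element classes, so KW splits it. The partially ordered quotient of the up-set $W_0\setminus T^\UP$ has no maximal elements, so CS splits this up-set. The two up-sets are disjoint and their union is cofinal in $W_0$. Hence $W_0$ is splittable. \qed
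\end{proof}

\begin{remark}\label{rem:tolerance}
Rough sets also form a complete lattice for a tolerance induced by an irredundant covering $\mathcal H$ \cite{JR14}. Here $[x)$ is replaced by the union of the blocks of $\mathcal H$ containing $x$, and every block has \emph{private} points, which lie in no other block. This theorem is also equivalent to KW.

It implies KW because partitions are irredundant coverings. For the converse, give a block the value $1$, $0$ or $u$ according as it is included in $X$, is disjoint from $X$, or neither. This order-embeds $\RS$ in $\mathbf 3^{\mathcal H}$. The image lies in the complete sublattice of those maps that never give $0$ and $1$ to intersecting blocks and never give $u$ to a one-element block. Under KW every such map occurs. Start with the union of the blocks of value $1$. For each block of value $u$ disjoint from this union, add its private points if it has other points too, and otherwise add a nonempty proper subset of it.
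\end{remark}

\begin{example}\label{exa:ramsey}
Let $U$ consist of the infinite subsets of $\omega$, ordered by reverse inclusion. Then $\mathcal S=\emptyset$, so the constant function $u$, that is, the pair $(\emptyset,U)$, belongs to $\RS^+$. By the theorem of F.~Galvin and K.~Prikry \cite{GP73}, every Borel set $X\subseteq U$ includes or avoids some $[x)$. Thus $(\emptyset,U)$ is not the rough set of any Borel set.
\end{example}

The obstacle in this example does not look like a selection from equivalence classes. We are led to two questions.

\begin{question}\label{q:ac}
Does (RQ) imply the axiom of choice?
\end{question}

\begin{question}\label{q:kw}
Does either of KW and CS imply the other? In particular, does (RE) imply (RQ)?
\end{question}

\section{Cofinal subsets defined by countable bases}\label{sec:split}

Recall that for any set $z$, the sets that are definable from $z$ and ordinals carry a canonical well-order. This lets us make choices among such subsets of a partially ordered set even when we cannot choose points.

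\begin{theorem}\label{thm:criterion}
Let $P$ be a partially ordered set without maximal elements, covered by a family $(B_{\alpha,n})_{\alpha<\lambda,\,n<\omega}$ of subsets, where $\lambda$ is an ordinal. Put $O_\alpha=\bigcup_n B_{\alpha,n}$. Fix a set $z$, and call a set \emph{definable} if it is definable from $z$ and ordinals. Suppose that $P$, its order and the family are definable, and that
\begin{enumerate}[\rm ({D}1)]
\item if $S\subseteq P$ is definable and $p\in S\cap O_\alpha$, then $p\in B_{\alpha,n}\subseteq S$ for some $n$;
\item if $p<q$, then some definable subset of $P$ contains $p$ but not $q$.
\end{enumerate}
Then $P$ has two disjoint cofinal subsets.
\end{theorem}

\begin{proof}
Let $Q\subseteq P$ be a nonempty definable set without maximal elements. We construct, canonically from $Q$, a nonempty definable $Q'\subseteq Q$ and two disjoint cofinal subsets of $Q'$.

For $\beta<\lambda$, let $L_\beta$ be the definable set of the points that lie strictly below some point of $Q\cap O_\beta$. Let $\beta(\alpha,n)$ be the least $\beta$ with $B_{\alpha,n}\subseteq L_\beta$, and let $\beta(\alpha,n)=\alpha$ if there is none. Take the least $\alpha_0$ such that $O_{\alpha_0}$ meets $Q$, and let $J$ be the closure of $\{\alpha_0\}$ under the maps $\beta(\cdot,n)$. The finite sequences of natural numbers give a definable enumeration of $J$. Put
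\[
Q'=Q\cap\bigcup_{\alpha\in J}O_\alpha.
\]
Let $p\in Q\cap O_\alpha$ with $\alpha\in J$. Then $p\in L_\beta$ for some $\beta$. By (D1), $p\in B_{\alpha,n}\subseteq L_\beta$ for some $n$, and hence $p\in L_{\beta(\alpha,n)}$. So $Q'$ has no maximal elements.

List definably as $B_0,B_1,\ldots$, possibly with repetitions, the nonempty sets $B_{\alpha,n}\subseteq Q'$ with $\alpha\in J$. By (D1), every nonempty definable subset of $Q'$ includes some $B_k$. We need the following fact.
\begin{quote}
$(*)$ If $T$ is a definable cofinal subset of $Q'$ and $k<\omega$, then there is a definable $V\subseteq T$ such that $V^\UP$ meets $B_k$ and $T\setminus V$ is cofinal in $Q'$.
\end{quote}
Indeed, take $p\in B_k$ and $q,q'\in T$ with $p\leq q<q'$. By (D2), some definable set $S$ contains $q$ but not $q'$. Put
\[
V=T\cap S\cap(T\setminus S)^\UP.
\]
Then $q\in V$, so $p\in V^\UP$. Every point of $V$ lies below a point of $T\setminus S\subseteq T\setminus V$, so $T\setminus V$ is cofinal. This proves $(*)$.

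Let $T_0=Q'$. For $m=2k+i$ with $i\in\{0,1\}$, let $V_m$ be the least set that $(*)$ provides for $T_m$ and $k$, and put $T_{m+1}=T_m\setminus V_m$. The sets $X_i=\bigcup_k V_{2k+i}$ are disjoint and definable. The definable set $Q'\setminus X_i^\UP$ includes no $B_k$, and so it is empty. Thus $X_0$ and $X_1$ are cofinal in $Q'$.

Now define by transfinite recursion $Q_\xi=P\setminus(\bigcup_{\eta<\xi}Q_\eta')^\UP$. This is a definable up-set, so the construction applies to it as long as it is nonempty. The sets $Q'_\xi$ are nonempty and pairwise disjoint. Hence the recursion stops, and then their union is cofinal in $P$. The union of all the sets $X_0$ and the union of all the sets $X_1$ are disjoint and cofinal in $P$. \qed
\end{proof}

If $P$ is well-orderable, the theorem applies with one-element sets $B_{\alpha,n}$. So the proof of Theorem~\ref{thm:equivalents} shows that (RQ) and (RE) need no choice on a well-orderable universe.

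\section{Symmetric models with least supports}\label{sec:models}

We use the method of symmetric extensions as presented in \cite[Chapter~5]{Jech73}. As is customary in relative consistency proofs, we work over a countable transitive model $M$ of ZFC and the continuum hypothesis (CH). Three systems are defined at the same time:
\begin{center}
\begin{tabular}{c|llll}
System & $\Pi$ & ranks & filters & silent indices\\ \hline
I & antichain & $0$ & cofinite & none\\
II & antichain & $0,1$ & cofinite & those of rank $0$\\
III & universal homogeneous & all & Ramsey ultrafilters & none
\end{tabular}
\end{center}
The entries are explained below.

Subsets $D$ and $D'$ of a partially ordered set are \emph{free over $C$} if $D\cap D'=C$ and some element of $C$ lies between any two comparable elements $a\in D\setminus C$ and $b\in D'\setminus C$. Let $\Pi$ be either a countably infinite antichain or the countable universal homogeneous partially ordered set. In both cases every isomorphism between finite subsets extends to an automorphism. Moreover, for finite $D,D'\subseteq\Pi$ and $C\subseteq D\cap D'$, there is an automorphism $h$ fixing $C$ pointwise such that $hD$ and $D'$ are free over $C$. To obtain it, glue a copy of $D$ to $D'$ along $C$, take the transitive closure, and embed the result in $\Pi$ over $D'$.

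We define \emph{indices} by recursion on their rank, using only the ranks that the system allows. An index of rank $k$ is a pair $a=(\bar d,\pi)$, where $\pi\in\Pi$ and $\bar d$ is a sequence of $k$ distinct indices of smaller rank whose range is closed. The entries of $\bar d$ are the \emph{parents} of $a$, and $\pa(a)$ denotes their set. A set of indices is \emph{closed} if it is finite and contains the parents of its members. Finite unions and intersections of closed sets are closed, and every finite set of indices is included in a closed set. In System III, every enumeration of a closed set without repetitions is a parent sequence.

The indices with the same parent sequence form a \emph{block}. We order each block as a copy of $\Pi$, leave different blocks incomparable, and denote this order by $\preceq$. An \emph{isomorphism} is an order-isomorphism that commutes with taking parent sequences. Let $\Gamma$ be the group of isomorphisms of the set of all indices onto itself, and let $\fix(D)$ be the pointwise stabilizer of $D$.

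\begin{lemma}\label{lem:group}
\begin{enumerate}[\rm (a)]
\item Every isomorphism between closed sets extends to an element of $\Gamma$.
\item If $C,D,D'$ are closed and $C\subseteq D\cap D'$, then $gD$ and $D'$ are free over $C$ for some $g\in\fix(C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any family $(h_{\bar d})$ of automorphisms of $\Pi$, the recursion $g(\bar d,\pi)=(g\bar d,h_{\bar d}\pi)$ defines an element of $\Gamma$. For (a), let $h_{\bar d}$ extend the finite partial map of $\Pi$ given by the isomorphism on the block of $\bar d$.

For (b), consider a block whose parents all lie in $C$. Choose $h_{\bar d}$ so that it fixes the part of $C$ in this block and makes the part of $D$ free from the part of $D'$ over it. For the other blocks take the identity. Then $g\in\fix(C)$. Suppose that $a\in D$ has a parent outside $C$, and let $b$ be such a parent of least rank. All parents of $b$ lie in $C$, so $gb\notin D'$. Since $D'$ is closed, the whole block of $ga$ is disjoint from $D'$. \qed
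\end{proof}

By recursion on the size of a closed set $D$ we define a forcing notion $\PP_D$. At the same time, for every parent sequence $\bar d$ enumerating $D$, we choose a $\PP_D$-name $\dot{\mathcal U}_{\bar d}$ for a proper filter on $\omega$ containing the cofinite sets. Names for subsets of $\omega$ that are forced to be equal are identified.

A condition $r\in\PP_D$ assigns to every $a=(\bar d,\pi)\in D$ a pair $(s_a^r,Y_a^r)$, where $s^r_a\subseteq\omega$ is finite and $Y^r_a$ is a $\PP_{\pa(a)}$-name for a subset of $\omega$. We require:
\begin{enumerate}[({P}1)]
\item $r\rest\pa(a)$ belongs to $\PP_{\pa(a)}$ and forces there that $s^r_a\subseteq Y^r_a\in\dot{\mathcal U}_{\bar d}$;
\item if $a\preceq b$ in $D$, then $s^r_a\subseteq s^r_b$ and $r\rest\pa(a)$ forces $Y^r_a\subseteq Y^r_b$;
\item if $a$ is silent, then $r(a)=(\emptyset,\omega)$.
\end{enumerate}
Put $\PP=\bigcup_D\PP_D$. A condition $t$ \emph{extends} $r$, written $t\leq r$, if $\dom r\subseteq\dom t$ and, for all $a\in\dom r$, we have $s^r_a\subseteq s^t_a$ and $t\rest\pa(a)$ forces $Y^t_a\subseteq Y^r_a$. Each $\PP_D$ carries this order too.

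The group acts by $(gr)(ga)=(s^r_a,gY^r_a)$, provided that $g\,\dot{\mathcal U}_{\bar d}=\dot{\mathcal U}_{g\bar d}$. By induction, the resulting isomorphism $\PP_D\to\PP_{gD}$ depends only on $g\rest D$.

In Systems I and II we always take the cofinite filter. There each $\PP_{\pa(a)}$ is trivial, and each $\PP_D$ is countable. For System III, note that two conditions in $\PP_D$ with the same finite parts $s_a$ have a common extension, obtained by intersecting the names $Y_a$. So $\PP_D$ has the countable chain condition, and by CH and induction it has size at most $\aleph_1$. Hence it forces CH, and with it the existence of a Ramsey ultrafilter. We choose a name for one such ultrafilter for one sequence $\bar d$ in each $\Gamma$-orbit, and we transport it along the orbit. This is well defined, because the stabilizer of $\bar d$ acts trivially on $\PP_D$.

\begin{lemma}\label{lem:conditions}
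\begin{enumerate}[\rm (a)]
\item Let $D\subseteq\dom r$ be closed, and let $t\in\PP_D$ extend $r\rest D$. There is $r'\leq r$ with the same domain such that $r'\rest D=t$, and $r'$ agrees with $r$ on the blocks that do not meet $D$.
\item Every condition has an extension to any larger closed domain.
\item If $\dom r$ and $\dom t$ are free over $C$ and $r\rest C=t\rest C$, then $r\cup t$ is a condition.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $r'$ equal $t$ on $D$. For $a\in\dom r\setminus D$ put
\[
s^{r'}_a=s^r_a\cup\bigcup\{s^t_b\mid b\in D,\ b\preceq a\},\qquad
Y^{r'}_a=Y^r_a\cap\bigcap\{Y^t_c\mid c\in D,\ a\preceq c\}.
\]
We check by induction on the rank that $r'$ is a condition extending $r$. On a block that misses $D$ nothing changes, and the restriction to its parents only becomes stronger. If a block meets $D$, then its parents lie in $D$. For $b\preceq a\preceq c$ with $b,c\in D$, the condition $t\rest\pa(a)$ forces
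\[
s^t_b\subseteq Y^t_b\subseteq Y^r_b\subseteq Y^r_a,\qquad s^r_a\subseteq s^r_c\subseteq s^t_c\subseteq Y^t_c,\qquad s^t_b\subseteq Y^t_c,
\]
where the first chain needs only $b$ and the second only $c$. This gives (P1). The two defining formulas are monotone in $a$, and for $a\in D$ they return $t(a)$, as forced by $t\rest\pa(a)$. This gives (P2). The values at silent indices do not change.

(b) Add the new indices one at a time in order of rank. Give $a$ the union of the sets $s_b$ with $b\preceq a$ and the intersection of the names $Y_c$ with $a\preceq c$, where $b,c$ range over the current domain and the empty intersection is $\omega$.

(c) Only (P2) for an index of $\dom r\setminus C$ and an index of $\dom t\setminus C$ needs checking. If they are comparable, an element of $C$ lies between them. Their parents are then in $C$, and (P2) follows by transitivity. \qed
\end{proof}

A closed set $D$ \emph{supports} a $\PP$-name if $\fix(D)$ fixes the name. From now on, the word support is used only in this sense, and a \emph{name} is a $\PP$-name which, hereditarily, has a support. Let $G$ be $\PP$-generic over $M$. The values of the names form a model $N$ of ZF. We write $\Vdash$ for forcing about $N$. By the symmetry lemma, $r\Vdash\varphi(\dot y)$ implies $gr\Vdash\varphi(g\dot y)$.

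If $a$ is not silent, its \emph{label} is the real $x_a=\bigcup\{s^r_a\mid r\in G,\ a\in\dom r\}$. The label of a silent index $a$ is $x_a=\{x_b\mid\pa(b)=\{a\}\}$. The canonical names satisfy $g\dot x_a=\dot x_{ga}$.

\begin{lemma}\label{lem:labels}
Distinct indices have distinct labels.
\end{lemma}

\begin{proof}
It suffices to treat indices $a\neq b$ that are not silent. We may assume that $a\npreceq b$ and that the rank of $a$ is at most that of $b$. Let $a,b\in\dom r$. Extend $r\rest\pa(a)$ to force $k\in Y_a^r$ for some $k$ that lies in no $s^r_c$. Lemma~\ref{lem:conditions}(a) lifts this to an extension of $r$ that is unchanged on the blocks of $a$ and $b$. Now add $k$ to $s_c$ for all $c\succeq a$, and remove $k$ from $Y_c$ for all $c\preceq b$. The result is a condition that forces $k\in\dot x_a\setminus\dot x_b$. \qed
\end{proof}

\begin{lemma}\label{lem:restriction}
If $D\subseteq\dom r$ supports all names in $\varphi$ and $r\Vdash\varphi$, then $r\rest D\Vdash\varphi$. Consequently, a true statement about names supported by $D$ is forced by a condition in $G\cap\PP_D$.
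\end{lemma}

\begin{proof}
Suppose that $t\leq r\rest D$ forces $\neg\varphi$. Take $r'\leq r$ with $r'\rest D=t\rest D$, and take $g\in\fix(D)$ such that $g(\dom r')$ and $\dom t$ are free over $D$. Then $gr'\cup t$ is a condition that forces both $\varphi$ and $\neg\varphi$. \qed
\end{proof}

For System I the next lemma is due to Halpern and L\'evy \cite{HL71}. Supports over a universal homogeneous partial order occur in the work of A.~R.~D.~Mathias on the order extension principle; see \cite[Chapter~7]{Jech73}. Here the labels of comparable indices are not mutually generic, so conditions have to be amalgamated together with the order.

\begin{lemma}\label{lem:support}
Let the names $\dot y$ and $\dot z$ have supports $E$ and $F$, and let $\dot y^G=\dot z^G$. Then this set has a name supported by $C=E\cap F$, whose name rank is at most that of $\dot y$.
\end{lemma}

\begin{proof}
Take $r\in G\cap\PP_{E\cup F}$ forcing $\dot y=\dot z$, and put $r_E=r\rest E$.

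\emph{Step 1. There is $h\in\fix(C)$ such that $E$ and $hE$ are free over $C$ and $r_E\cup hr_E\Vdash\dot y=h\dot y$.}

We define $g_i\in\fix(C)$, starting with the identity $g_0$. Write $W_i=g_i(E\cup F)$. Let $S_i=g_iF$ for even $i$ and $S_i=g_iE$ for odd $i$, and let $S_{-1}=E$. By Lemma~\ref{lem:group}(b), there is $f_i\in\fix(S_i)$ such that $f_iW_i$ and $W_0\cup\dots\cup W_i$ are free over $S_i$. Put $g_{i+1}=f_ig_i$. Then $W_i=S_{i-1}\cup S_i$, and the sets $S_i\setminus C$ are pairwise disjoint.

By Lemma~\ref{lem:conditions}(c) and induction, $r_k=g_0r\cup\dots\cup g_kr$ is a condition. It forces $g_i\dot y=g_i\dot z$ for $i\leq k$. Also $g_{i+1}\dot z=g_i\dot z$ for even $i$, and $g_{i+1}\dot y=g_i\dot y$ for odd $i$. Hence $r_k\Vdash\dot y=g_k\dot y$.

Fix an odd $k\geq|E\cup F|$. Suppose that $a\in E\setminus C$ and $b_k\in S_k\setminus C$ satisfy $a\prec b_k$, with no element of $C$ between them. Using freeness at each stage, from the last to the first, we find $b_i\in S_i\setminus C$ with
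\[
a\prec b_0\prec b_1\prec\dots\prec b_k.
\]
The maps $g_{i-1}^{-1}$ and $g_i^{-1}$ agree on $S_{i-1}$. So the elements $g_i^{-1}b_i$ form a chain of $k+1$ distinct elements of $E\cup F$, which is impossible. The case $b_k\prec a$ is symmetric. Thus $E$ and $S_k=g_kE$ are free over $C$. By Lemma~\ref{lem:restriction}, applied to $r_k$ and $E\cup S_k$, we may take $h=g_k$.

\emph{Step 2. If $g\in\fix(C)$, then every common extension of $r_E$ and $gr_E$ forces $\dot y=g\dot y$.}

Otherwise some common extension $t$ forces $\dot y\neq g\dot y$. Choose $f\in\fix(C)$ such that $fE$ and $\dom t$ are free over $C$. Extend $r_E$ to $r'\in\PP_E$ with $r'\rest C=t\rest C$. Then $t'=t\cup fr'$ is a condition extending $t$ and $fr_E$.

The map that equals $g$ on $E$ and $fh^{-1}$ on $hE$ is an isomorphism of $E\cup hE$ onto $gE\cup fE$, because both pairs are free over $C$. Extend it to an element of $\Gamma$ and apply this element to Step~1. We obtain $gr_E\cup fr_E\Vdash g\dot y=f\dot y$. With the identity in place of $g$, we obtain $r_E\cup fr_E\Vdash\dot y=f\dot y$. So $t'\Vdash\dot y=g\dot y$, a contradiction.

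\emph{Step 3.} Let $\dot w$ consist of all pairs $(\dot v,t)$ such that, for some $g\in\fix(C)$, we have $\dot v\in\dom(g\dot y)$, $t\leq gr_E$ and $t\Vdash\dot v\in g\dot y$. This name is supported by $C$, and its name rank is at most that of $\dot y$. Its value is the union of the sets $(g\dot y)^G$ with $g\in\fix(C)$ and $gr_E\in G$. Since $r_E\in G$, Step~2 shows that this union is $\dot y^G$. \qed
\end{proof}

We can now code the sets of $N$ by labels and ordinals. Fix an ordinal $\theta$ of $M$ and a closed set $E$. Consider the pairs $(\dot y,\bar e)$ in which $\dot y$ has name rank below $\theta$ and $\bar e$ enumerates, without repetitions, a support of $\dot y$ that includes $E$. Number the $\fix(E)$-orbits of these pairs by ordinals in $M$. Writing $x_{\bar e}$ for the sequence of labels of $\bar e$, put
\begin{equation}\label{eq:phi}
\Phi(\alpha,x_{\bar e})=\dot y^G\quad\mbox{whenever $(\dot y,\bar e)$ lies in the orbit numbered $\alpha$.}
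\end{equation}
This is a function: if $x_{\bar e}=x_{g\bar e}$, then $g\bar e=\bar e$ by Lemma~\ref{lem:labels}, and so $g\dot y=\dot y$. Its canonical name is supported by $E$, so $\Phi\in N$. For large $\theta$, the range of $\Phi$ includes any prescribed set of $N$.

A \emph{code} of $y$ is a shortest sequence $\bar x$ such that $\Phi(\alpha,\bar x)=y$ for some $\alpha$. By Lemma~\ref{lem:support}, the codes of $y$ are exactly the enumerations of one finite set of labels.

\section{The strength of the characterizations of rough sets}\label{sec:main}

Let $N_{\rm I}$, $N_{\rm II}$ and $N_{\rm III}$ be the models given by the three systems. A pair $(s,Y)$ with $s\subseteq Y$, $s$ finite and $Y$ cofinite is a Cohen condition. So $N_{\rm I}$ is the basic Cohen model. In it the set of labels is infinite and has no countably infinite subset, and the countable axiom of choice fails \cite[Chapter~5]{Jech73}. For $N_{\rm I}$, the following proposition is the result of \cite{HL71} mentioned earlier.

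\begin{proposition}\label{prop:kw}
{\rm KW} holds in $N_{\rm I}$ and $N_{\rm III}$, and it fails in $N_{\rm II}$.
\end{proposition}

\begin{proof}
In Systems I and III all labels are reals. Given a family of sets in $N$, take $\Phi$ whose range includes its union. Send $y$ to the pair $(\alpha,\bar x)$, where $\bar x$ is the lexicographically increasing code of $y$ and $\alpha$ is least with $\Phi(\alpha,\bar x)=y$. This map is injective and belongs to $N$, and such pairs are canonically coded by sets of ordinals. So we may assume that each member $K$ of the family consists of sets of ordinals. Take the least ordinal that belongs to some but not all elements of $K$, and select the elements of $K$ that contain it.

In System II, suppose that a function with a name supported by $E$ selects one element from each two-element set of labels of silent indices. Take silent indices $a\neq b$ outside $E$. By Lemma~\ref{lem:restriction}, some $r\in G$ with domain $E\cup\{a,b\}$ forces that, say, $x_a$ is selected from $\{x_a,x_b\}$. An element of $\fix(E)$ that exchanges $a$ and $b$ fixes $r$. So $r$ also forces that $x_b$ is selected, a contradiction. \qed
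\end{proof}

\begin{theorem}\label{thm:cs}
{\rm CS} holds in $N_{\rm I}$ and $N_{\rm II}$.
\end{theorem}

\begin{proof}
Let $P\in N$ be a partially ordered set without maximal elements, and let $E$ support names for $P$ and its order. Take $\theta$ and $\Phi$ as in \eqref{eq:phi} for this $E$, with $P$ included in the range of $\Phi$. We apply Theorem~\ref{thm:criterion} inside $N$.

Enumerate in $M$ all pairs $(\dot y_\alpha,D_\alpha)$ such that $\dot y_\alpha$ has name rank below $\theta$ and $D_\alpha\supseteq E$ supports it. Enumerate the countable set $\PP_{D_\alpha}$ as $(r_{\alpha,n})_{n<\omega}$. Put
\[
B_{\alpha,n}=P\cap\{(g\dot y_\alpha)^G\mid g\in\fix(E)\mbox{ and }gr_{\alpha,n}\in G\}.
\]
These sets cover $P$, and the whole family has a name supported by $E$. Let $z$ be the tuple consisting of $P$, its order, this family and $\Phi$. By the symmetry lemma, every subset $S$ of $P$ that is definable in $N$ from $z$ and ordinals has a name $\dot S$ supported by $E$.

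(D1) Let $p\in S\cap O_\alpha$, say $p=(g\dot y_\alpha)^G$ with $g\in\fix(E)$. By Lemma~\ref{lem:restriction}, some condition in $G$ with domain $gD_\alpha$ forces $g\dot y_\alpha\in\dot S$. It has the form $gr_{\alpha,n}$, so $p\in B_{\alpha,n}$. By symmetry, $hr_{\alpha,n}\Vdash h\dot y_\alpha\in\dot S$ for all $h\in\fix(E)$. Hence $B_{\alpha,n}\subseteq S$.

(D2) For $y\in P$, let $\rho(y)$ be the finite set of reals that occur in the codes of $y$. Let $\gamma(y)$ be the least $\gamma$ such that $\Phi(\gamma,\bar x)=y$ for some code $\bar x$ that begins with the increasing enumeration of $\rho(y)$. Both maps are definable from $z$. Two different finite sets of reals are distinguished by the finite initial segments of their members. Therefore two points that differ in $\rho$ or in $\gamma$ are separated by a definable set, and we may pass to its complement if necessary.

It remains to exclude that $p<q$, $\rho(p)=\rho(q)$ and $\gamma(p)=\gamma(q)$. In that case there are a name $\dot y$ with a support $D\supseteq E$ and $g\in\fix(E)$ such that $p=\dot y^G$, $q=(g\dot y)^G$, and $g$ fixes every index of $D$ that is not silent. In System I this gives $p=q$, a contradiction.

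In System II we use a permutation of finite order, as in the arguments for permutation models in \cite{HST16}. Let $C$ consist of $E$, the indices of $D$ that are not silent, and their parents. Then $C$ is closed, $g\in\fix(C)$, and all indices of $D\setminus C$ are silent. Extend $g\rest(D\setminus C)$ to a permutation $f$ of finitely many silent indices outside $C$. Let $f$ fix the other silent indices and act on rank $1$ by $f((a),\pi)=((fa),\pi)$. Then $f\in\fix(C)$ has finite order, and $f\dot y=g\dot y$.

Some $r\in G$ with domain $D\cup fD$ forces $\dot y<f\dot y$. Outside $C$ it has only the value $(\emptyset,\omega)$, so $r\rest C$ forces the same statement. Since $f$ fixes $r\rest C$ and the name of the order, $r\rest C$ forces $f^i\dot y<f^{i+1}\dot y$ for all $i$. This yields a cycle in the strict order of $P$, a contradiction. \qed
\end{proof}

In System III we reproduce the obstacle of Example~\ref{exa:ramsey}. For a Ramsey ultrafilter $\mathcal U$, Mathias forcing can be presented as the set of pairs $(s,Y)$ with $s$ finite and $s\subseteq Y\in\mathcal U$, where an extension enlarges $s$ and shrinks $Y$. The usual presentation embeds densely by $(s,Z)\mapsto(s,s\cup Z)$. We use the theorem of Mathias \cite{Mat77} that every sentence of its forcing language is decided by a condition of the form $(\emptyset,Y)$.

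\begin{theorem}\label{thm:notcs}
In $N_{\rm III}$ there is a partial order without maximal elements on a set of reals that has no two disjoint cofinal subsets.
\end{theorem}

\begin{proof}
Let $P$ be the set of all labels, and put $x_a\leq x_c$ if and only if $c\preceq a$. This ordered set has a name with empty support. It has no maximal elements, because $\Pi$ has no minimal elements.

Let $\dot X$ be a name and $r_0$ a condition. We find an index $a$ and an extension of $r_0$ forcing that $[x_a)$ is included in $\dot X$ or disjoint from it. By genericity, this shows that no set in $N_{\rm III}$ splits $P$.

We may assume that $D=\dom r_0$ supports $\dot X$. Let $\bar d$ enumerate $D$, and let $a$ be any index with parent sequence $\bar d$. The forcing $\PP_{D\cup\{a\}}$ is dense in the two-step iteration of $\PP_D$ and Mathias forcing for $\dot{\mathcal U}_{\bar d}$. Let $\Delta$ be the set of those conditions in $\PP_{D\cup\{a\}}$ that force $\dot x_a\in\dot X$ in $\PP$. By the theorem of Mathias, applied after forcing with $\PP_D$, there is a condition
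\[
r=t\cup\{(a,(\emptyset,Y))\},\qquad t\in\PP_D,\quad t\leq r_0,
\]
that decides in $\PP_{D\cup\{a\}}$ whether the generic filter meets $\Delta$.

If the decision is negative, then no extension of $r$ lies in $\Delta$, and Lemma~\ref{lem:restriction} gives $r\Vdash\dot x_a\notin\dot X$. If it is positive, then every extension of $r$ in $\PP_{D\cup\{a\}}$ is compatible with a member of $\Delta$, and the same lemma gives $r\Vdash\dot x_a\in\dot X$.

Let $c\preceq a$. By Lemma~\ref{lem:group}(a), some $g\in\fix(D)$ maps $a$ to $c$. So $gr=t\cup\{(c,(\emptyset,Y))\}$ decides $\dot x_c\in\dot X$ in the same way as $r$ decides $\dot x_a\in\dot X$. If $r'\leq r$ and $c\in\dom r'$, then by (P2) the condition $r'\rest D$ forces $Y_c^{r'}\subseteq Y_a^{r'}\subseteq Y$. Hence $r'\leq gr$. Such conditions $r'$ are dense below $r$. Therefore $r$ decides all the statements $\dot x_c\in\dot X$ with $c\preceq a$, and it decides them alike. \qed
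\end{proof}

We can now answer Questions~\ref{q:ac} and~\ref{q:kw}.

\begin{theorem}\label{thm:main}
If ZF is consistent, then so is ZF together with any one of the following.
\begin{enumerate}[\rm (a)]
\item {\rm KW} and {\rm CS} hold, and hence {\rm (RQ)} holds, but the countable axiom of choice fails.
\item {\rm CS} holds and {\rm KW} fails. Thus the rough sets of every partial order form a complete lattice, but {\rm (RE)} fails.
\item {\rm KW} holds and {\rm CS} fails. Thus {\rm (RE)} holds, but {\rm (RQ)} fails, and the rough sets of some partial order on a set of reals do not form a complete lattice.
\end{enumerate}
In particular, if ZF is consistent, then {\rm (RE)} is not provable in ZF, and neither implication in ${\rm AC}\Rightarrow{\rm (RQ)}\Rightarrow{\rm (RE)}$ can be reversed in ZF.
\end{theorem}

\begin{proof}
If ZF is consistent, so is ZFC\,+\,CH. By Proposition~\ref{prop:kw} and Theorems~\ref{thm:cs} and~\ref{thm:notcs}, the assertions about KW and CS in (a), (b) and (c) hold in $N_{\rm I}$, $N_{\rm II}$ and $N_{\rm III}$, respectively. The assertions about rough sets follow from Theorem~\ref{thm:equivalents} and Proposition~\ref{prop:local}. \qed
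\end{proof}

\section*{Some concluding remarks}

The description of rough sets by three-valued functions consists of two parts. The finitary Nelson operations on rough sets, and the description of their completion by (C1)--(C3), are available in ZF. Choice enters only when one asks that every function in the completion comes from a crisp set. For equivalences, and by Remark~\ref{rem:tolerance} for tolerances induced by irredundant coverings, completeness needs exactly KW. For quasiorders it needs CS as well.

Dependent choice fails in the basic Cohen model, and we do not know whether (RQ) together with dependent choice implies AC. Since the Boolean prime ideal theorem holds in that model \cite{HL71}, one may also ask whether it implies CS.

\end{document}
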